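# On the Incompleteness of Tame Drift Certificates for Almost Sure Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial stochastic system reaches a bounded open set almost surely exactly when it has a drift function and a variant function. Polynomial templates for the drift are known to be incomplete. We show that every *tame* template is incomplete, where tame means definable in some o-minimal structure. This covers all finite expressions built from polynomials, roots, exponentials, logarithms and case distinctions, and feedforward neural networks with the usual activations. Our counterexamples are quadratic systems with additive Gaussian noise: one in dimension three with rational coefficients, and one in the plane at a critical gain. The first follows from a characterization for a scalar integrator driven by a polynomial system with additive Gaussian noise. Suppose the driving system has a tame geometric Lyapunov function of growth $\exp(O(\ln^2\|s\|))$ that dominates the fourth power of the integrator's input. Then a tame drift function exists if and only if adding a polynomial, integrable in the steady state, turns the integrator into a martingale. Finally, for centered planar random walks, the moment condition $\mathbb E[\|w\|^2\ln(1+\|w\|)]<\infty$ guarantees a tame drift function, and no function of smaller order can replace the logarithm.

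## I. Introduction

A stochastic system reaches a target almost surely if its trajectory enters the target with probability one from every initial state. The property appears in control as recurrence and in program verification as almost sure termination. It has complete proof rules based on a *drift function*, which excludes escape to infinity, and a *variant function*, which forces progress toward the target [2], [4]. In practice one searches for these functions within a template, such as sums of squares [5] or neural networks [7].

Kordabad, Majumdar, Motwani and Soudjani [1] asked which function classes contain such certificates. They found a polynomial system with no polynomial drift function and a random walk with no quadratic one. The certificates that they give for these examples, $\ln(1+\xi)+\eta^2$ and $|x|$, lie only slightly outside the excluded templates. Their certificates for critical linear systems are logarithmic, as are the continuous-time certificates in [6]. This leaves open whether a sufficiently rich template is complete.

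We study this question for all functions definable in o-minimal structures, which we call tame. There is no bound on degree, depth or growth, and the structure may depend on the system.

The closest negative results concern deterministic differential equations. Ahmadi, Krstic and Parrilo [8] excluded polynomial Lyapunov functions for a stable polynomial vector field. The preprint [9] gives stable polynomial fields on $\mathbb R^5$ with no Lyapunov function in any *exponentially bounded* o-minimal structure. The preprint [10] excludes all o-minimal structures for a smooth gradient field. The obstruction found here comes from the noise: in a direction where the system behaves like a random walk, the drift inequality forces an equality in the limit.

**Contribution.** Consider the system

$$\xi_{k+1}=\tfrac15\xi_k\eta_k+w^1_k,\qquad \eta_{k+1}=\tfrac12\eta_k+w^2_k,\qquad z_{k+1}=z_k+\xi_k+w^3_k, \tag{1}$$

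with independent standard Gaussian noises. Its first two equations are modeled on Example 1 of [1]. We prove that (1) reaches every nonempty open set almost surely and has no tame drift function. The results are as follows.

1. For an integrator driven by a stable polynomial system, under the moment and growth bounds of Assumption 6, a tame drift function can exist only if a polynomial martingale does. The converse holds when the Lyapunov function of the driving system is tame (Theorem 9). The obstruction persists for drift conditions over any fixed number of steps.
2. Tame templates already fail for a planar quadratic system with additive Gaussian noise and a critical gain (Theorem 5).
3. They also fail for linear systems under the standing noise assumptions of [1]. For planar random walks we find the sharp moment condition (Theorem 11).

**Outline.** Section II recalls the certificates and the properties of tame functions. Section III derives the basic obstruction and the planar counterexample. Section IV proves the characterization and applies it to (1). Section V treats random walks, and Section VI concludes.

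**Notation.** The Euclidean norm is $\|\cdot\|$, and $a^-=\max(-a,0)$. "Almost everywhere" (a.e.) refers to Lebesgue measure. Constants $C<\infty$ and $\theta\in(0,1)$ may change between occurrences.

## II. Preliminaries and Problem Statement

We consider systems $x_{k+1}=f(x_k,w_k)$ on $\mathbb R^n$, where $f$ is polynomial and the $w_k$ are i.i.d. The target $G$ is bounded, open and nonempty. It is *almost surely reachable* if $\mathbb P(\exists k:x_k\in G)=1$ for every $x_0$.

**V1: Drift Criterion.** The function $V:\mathbb R^n\to\mathbb R_{\ge0}$ tends to infinity with $\|x\|$, and outside a compact set

$$\Delta V(x):=\mathbb E[V(f(x,w))]-V(x)\le0. \tag{2}$$

We write **V1**$_N$ for the same criterion with (2) replaced by $\mathbb E[V(x_N)\mid x_0=x]\le V(x)$.

**V2: Variant Criterion.** For every $r>0$ there are $H(r)$, $\delta(r)>0$ and $\epsilon(r)>0$ such that the function $U:\mathbb R^n\to\mathbb R$ satisfies $U\le H(r)$ on $\{V\le r\}$, and

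$$\mathbb P\big(U(f(x,w))\le U(x)-\delta(r)\big)\ge\epsilon(r)\quad\text{on }\{V\le r,\ U>0\}.$$

**Theorem 1 ([2]).** *The target $G$ is almost surely reachable if and only if there are $V$ and $U$ satisfying **V1** and **V2** with $\{U\le0\}\subset G$.*

With additive standard Gaussian noise, a quadratic variant always works. Take $U(x)=\|x-x_G\|^2-\varrho^2$ with $\{U\le0\}\subset G$. From any bounded set, the ball of radius $\varrho/2$ about $x_G$ is reached in one step with probability bounded below. Thus only the drift function is at issue.

An *o-minimal structure* on the real field is a family of subsets of the spaces $\mathbb R^n$, called definable, with two properties. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A function is *tame* if its graph is definable in some such structure. We use the following facts [11], [12].

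- **(T1)** Compositions, infima, limits, derivatives and inverses of definable functions are definable. A definable family of nonempty sets has a definable selection. Every o-minimal structure extends to one containing $\exp$, so we always assume that $\exp$ is definable.
- **(T2)** A definable function of one variable is eventually $C^3$ and monotone. In particular, it has a limit in $[-\infty,\infty]$.
- **(T3)** A definable function is continuous on each cell of a finite cylindrical decomposition. For a nonempty definable set $S$, one has $\dim(\overline S\setminus S)<\dim S$.

By [12], feedforward networks with ReLU, sigmoid, tanh, softplus or GELU activations are tame. The sine function on the whole line is not.

**Tame Certificate Problem.** If $G$ is almost surely reachable, must some tame function satisfy **V1**?

**Lemma 2.** *Let $F$ be tame with $F(t)\to\infty$ as $t\to\infty$. There is a concave, strictly increasing, unbounded, continuous function $\phi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, definable from $F$, such that $\phi\circ F$ is eventually concave. If $F$ is eventually concave, then for large $t$*

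$$F'>0,\qquad -2/t\le F''/F'\le0,\qquad F\le t^{3/2}F',\qquad F'''/F'\to0. \tag{3}$$

*Proof.* By (T2), eventually $F'>0$ and $F$ is concave or convex. In the concave case take the identity. In the convex case take $F^{-1}$ on a half-line, extend it to the left by its tangent, and add a constant.

Each inequality in (3) is eventually true or eventually false. If $F''/F'<-2/t$ eventually, then $F'=O(t^{-2})$ and $F$ is bounded. If $F'/F<t^{-3/2}$ eventually, then $\ln F$ is bounded. Both are impossible. Finally, $F''/F'\to0$, so its derivative, which has a limit, tends to zero. Hence $F'''/F'=(F''/F')'+(F''/F')^2\to0$. ∎

By Jensen's inequality, replacing $V$ with $\phi\circ V$ preserves the drift inequalities. So whenever $F$ is an infimum of values of $V$ and tends to infinity, we may assume (3).

## III. The Limitations of Tame Certificates

Our nonlinear examples contain a stable subsystem

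$$s_{k+1}=p(s_k)+w_k,\qquad s_k\in\mathbb R^d,\quad w_k\sim\mathcal N(0,I), \tag{4}$$

with $p$ polynomial. Write $P\varphi(s)=\mathbb E[\varphi(p(s)+w)]$. Stability means that a continuous, radially unbounded function $W\ge1$ satisfies

$$PW\le\lambda W+b\qquad\text{for some }\lambda\in(0,1),\ b<\infty. \tag{5}$$

The transition density is positive and continuous. By [13, Theorems 16.0.1 and 17.0.1], there is a unique invariant probability $\pi$, the strong law of large numbers holds from every initial state, $\pi(W)<\infty$, and

$$|P^k\varphi-\pi(\varphi)|\le C\theta^kW\qquad\text{whenever }|\varphi|\le W. \tag{6}$$

The measure $\pi$ is equivalent to Lebesgue measure, and $P^kW\le\lambda^kW+b/(1-\lambda)$.

**Lemma 3.** *Assume (5), and fix $N\ge1$.*

*(a) Let $K$ be a closed ball and $\tau$ the first positive multiple of $N$ with $s_\tau\in K$. Then $\mathbb P(\tau>k)\le C\theta^kW(s_0)$.*

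*(b) If $v:\mathbb R^d\to(-\infty,\infty]$ satisfies $\pi(v^-)<\infty$ and $v\ge P^Nv$ a.e., then $v$ is a.e. constant.*

*Proof.* (a) Choose $L$ so that $P^NW\le\frac{1+\lambda}2\max(W,L)$. On $\{W\le L\}$ we have $\mathbb P(s_N\in K)\ge\alpha>0$. Put $\widetilde W=1+\alpha W/(2L)$. Considering $W\le L$ and $W>L$ separately gives $\mathbb E[\widetilde W(s_N);s_N\notin K]\le\theta\widetilde W(s_0)$. Iterate this inequality.

(b) The function $v_a=\min(v,a)$ is integrable and satisfies $v_a\ge P^Nv_a$ a.e. Invariance of $\pi$ forces equality a.e. If $\{v<a\}$ has positive measure, then $P^Nv_a<a$ everywhere, so $v<a$ a.e. Since $a$ is arbitrary, $v$ is a.e. constant. ∎

A classical way to construct a drift function for a coordinate $z$ driven by $s$ is to find a *corrector* $h$ that makes $z+h(s)$ a martingale [14], [15]. The next result is a converse: the corrector can be recovered from any tame drift function.

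**Proposition 4.** *Let $(s_k,z_k)$ be a Markov chain on $\mathbb R^d\times\mathbb R$, generated by i.i.d. noise, whose first component satisfies (4) and (5). Let $h$ be continuous on an open semialgebraic set $O\subseteq\mathbb R^d$ of full measure. Assume the following for $s_0\in O$.*

- *(H1) $\sup_k\mathbb E|z_{k+1}-z_k|^4$ is bounded for $z_0\ge0$ and $s_0$ in any compact subset of $O$.*
- *(H2) With $s_0$ and the noise fixed, $z_k-z_0$ converges almost surely to a limit $Z_k$ as $z_0\to\infty$.*
- *(H3) $Z_k+h(s_k)$ is a martingale, and $\sup_k\mathbb E[h(s_k)^2]<\infty$.*

*Suppose that a tame $V\ge0$ satisfies $\mathbb E[V(s_N,z_N)]\le V(s_0,z_0)$ for all $s_0$ and all $z_0\ge z_*$. Suppose also that $\inf_{s\in K}V(s,z)\to\infty$ as $z\to\infty$, for some closed ball $K\subset O$. Then $h$ is tame.*

*Proof.* Put $F(z)=\inf_{s\in K}V(s,z)$. We may assume (3). Define

$$u_z(s)=\frac{V(s,z)-F(z)}{F'(z)},\qquad u(s)=\lim_{z\to\infty}u_z(s)\in[-\infty,\infty].$$

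The limit exists and is definable by (T1) and (T2), and $u\ge0$ on $K$. We show that $u-h$ is a.e. a finite constant.

**Step 1: A uniform lower bound.** Start the chain at $(s,z)$ with $s\in O$ and $z$ large. Let $\tau$ be as in Lemma 3, and set

$$S=\sum_{k<\tau}|z_{k+1}-z_k|,\qquad R_k=\frac{V(s_k,z_k)-F(z)}{F'(z)}.$$

By (H1) and Lemma 3(a),

$$\|S\|_{L^2}\le\sum_k\mathbb P(\tau>k)^{1/4}\|z_{k+1}-z_k\|_{L^4}\le C,$$

uniformly in $z$ and locally uniformly in $s\in O$.

Let $\tau'$ be the minimum of $\tau$ and the first multiple $k$ of $N$ with $z_k<z/2$. Then $\tau'\ge N$, and $(R_{\min(jN,\tau')})_j$ is a supermartingale bounded below. Therefore

$$u_z(s)\ge\mathbb E[R_N],\qquad R_N\ge\mathbb E[R_{\tau'}\mid\mathcal F_N], \tag{7}$$

where $\mathcal F_N$ is the history up to time $N$.

If $S\le z/2$, then $\tau'=\tau$. Since $F'(z/2)\le4F'(z)$ by (3), we get $R_{\tau'}\ge(F(z_\tau)-F(z))/F'(z)\ge-4S$. If $S>z/2$, then $R_{\tau'}\ge-F(z)/F'(z)\ge-(2S)^{3/2}$. Hence $R_{\tau'}^-$ is bounded in $L^{4/3}$, and by (7) so is $R_N^-$.

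**Step 2: Passing to the limit.** By (3), $F'(z+t)/F'(z)\to1$ uniformly for bounded $t$. Thus (H2) gives, almost surely as $z\to\infty$,

$$R_k=u_{z_k}(s_k)\frac{F'(z_k)}{F'(z)}+\frac{F(z_k)-F(z)}{F'(z)}\longrightarrow u(s_k)+Z_k. \tag{8}$$

Also, almost surely $\tau'=\tau$ for large $z$. The negative parts are uniformly integrable by Step 1, so Fatou's lemma and (7) give

$$u(s)\ge\mathbb E[u(s_\sigma)+Z_\sigma]\qquad\text{for }\sigma=N\text{ and }\sigma=\tau.$$

The martingale in (H3) has increments bounded in $L^2$, and $\tau$ has an exponential tail. Optional stopping therefore gives $h(s)=\mathbb E[h(s_\sigma)+Z_\sigma]$.

Consequently, $v=u-h$ satisfies $v(s)\ge\mathbb E[v(s_\sigma)]$ on $O$. Taking $\sigma=\tau$ gives $v\ge-\max_Kh$. Taking $\sigma=N$ gives $v\ge P^Nv$. By Lemma 3(b), $v$ equals a constant $c\in(-\infty,\infty]$ a.e.

**Step 3: The constant is finite.** Suppose that $u=\infty$ a.e. For each large $z$, start at $(s(z),z)$, where $s(z)\in K$ and $u_z(s(z))\le1$. The variables $z_N-z$ are tight. The laws of $s_N$ are tight and have uniformly bounded densities. For every $a$, the sets $\{s:\inf_{z'\ge z/2}u_{z'}(s)\ge a\}$ increase to a set of full measure. The identity in (8) now shows that $R_N\to\infty$ in probability. This contradicts $\mathbb E[R_N]\le1$ and the bound on $R_N^-$.

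Thus $h=u-c$ a.e., with $c$ finite. By (T3) and continuity of $h$, equality holds on a definable dense open subset of $O$. The graph of $h$ is the closure in $O\times\mathbb R$ of its graph over this subset, so it is definable. ∎

We first apply this to a planar system. Let $\gamma$ be Euler's constant.

**Theorem 5.** *Let $c=(3e^\gamma/2)^{1/2}\approx1.63$, and let $v_k,w_k$ be independent standard Gaussian variables. The system*

$$\xi_{k+1}=c\,\xi_k\eta_k+v_k,\qquad\eta_{k+1}=\tfrac12\eta_k+w_k \tag{9}$$

*reaches every nonempty open set almost surely from every initial state. No tame function satisfies **V1**$_N$ for any $N$.*

*Proof.* The second equation satisfies (5) with $W=1+\eta^2$. Its invariant law is $\pi=\mathcal N(0,\sigma^2)$ with $\sigma^2=4/3$. Put $g(\eta)=\ln|c\eta|$ and $Z_k=\sum_{j<k}g(\eta_j)$. Since $\mathbb E\ln|w|=-(\gamma+\ln2)/2$, our choice of $c$ gives $\pi(g)=0$.

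**Part A: Reachability.** The corresponding critical recursion with independent multipliers was studied in [17]. Here a direct argument is available.

Start with $\xi_0=0$ and $\eta_0\sim\pi$. Given the sequence $(\eta_j)$, the variable $\xi_k$ is centered Gaussian with variance $1/a_k$, where

$$a_k=\frac{T_k-T_{k-1}}{T_k}\in(0,1],\qquad T_k=\sum_{j=1}^ke^{-2Z_j}.$$

The partial sums of an integrable, centered, stationary ergodic sequence satisfy $\liminf|Z_k|=0$ almost surely [16]. Thus $T_k\to\infty$. It follows that $\prod_{k\ge2}(1-a_k)=0$, so $\sum_ka_k=\infty$.

We have $1/a_{k+1}=1+c^2\eta_k^2/a_k$, so $a_{k+1}\le a_k/2$ whenever $|\eta_k|>1$. Summing gives

$$\sum_ka_{k+1}\mathbf 1_{\{|\eta_k|\le1\}}=\infty\quad\text{almost surely}.$$

The conditional probability of $|\xi_{k+1}|\le1$ is at least a constant times $a_{k+1}$. Moreover, $w_k$ is independent of $(\xi_{k+1},\eta_k)$. Hence the expected number of visits to $[-1,1]^2$ is infinite.

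The chain has a positive continuous transition density. If it were transient, this expectation would be finite [13, Theorem 8.3.5]. It is therefore recurrent, and reaches each set of positive measure almost surely from a.e. initial state [13, Theorem 9.0.1]. The state after one step has a density, so the same holds from every initial state.

**Part B: The corrector.** Put $\Psi(t)=\mathbb E\ln|t+w|-\mathbb E\ln|w|$. Use the formulas

$$\ln a=\int_0^\infty(e^{-y}-e^{-ya})\frac{dy}y,\qquad\mathbb E\,e^{-y(t+w)^2}=\frac{e^{-yt^2/(1+2y)}}{\sqrt{1+2y}},$$

and substitute $r=2y/(1+2y)$. This gives

$$\Psi(t)=\frac12\int_0^1\frac{1-e^{-rt^2/2}}{r\sqrt{1-r}}\,dr,\qquad0\le\Psi(t)\le t^2/2. \tag{10}$$

Let $\sigma_k^2=\sigma^2(1-4^{-k})$. On $O=\mathbb R\setminus\{0\}$, define

$$h(\eta)=\sum_{k\ge0}P^kg(\eta)=g(\eta)+\sum_{k\ge1}\Big(\ln\frac{\sigma_k}\sigma+\Psi\big(2^{-k}\eta/\sigma_k\big)\Big).$$

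Then $h$ is continuous, $|h-g|\le C(1+\eta^2)$, and $h-Ph=g$.

Set $z_k=\ln|\xi_k|$, with $\xi_0=e^{z_0}$. By the symmetry $\xi\mapsto-\xi$, the pair $(\eta_k,z_k)$ is a Markov chain. Condition (H2) holds because $\xi_k$ is affine in $\xi_0$ with slope $\pm e^{Z_k}$. Condition (H3) follows from the properties of $h$.

For (H1), note that $z_{k+1}-z_k=\ln|c\eta_k+v_k/\xi_k|$. For $k=0$, the variable $c\eta_0+e^{-z_0}v_0$ has bounded moments and a bounded density near zero, uniformly over the required initial states. For $k\ge1$, the variable $c\eta_k+v_k/\xi_k$ has a bounded density, because $w_{k-1}$ is independent of $(\eta_{k-1},\xi_k,v_k)$. This controls the negative part of the logarithm. The positive part is at most $\ln(1+c|\eta_k|)+\ln(1+|v_k|)+(\ln|\xi_k|)^-$, and $\xi_k$ also has a bounded density. Thus (H1) holds.

If a tame $V$ satisfied **V1**$_N$, Proposition 4 would apply to $V(e^z,\eta)+V(-e^z,\eta)$, and $h$ would be tame.

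**Part C: The corrector is not tame.** We use the Mellin transform method for harmonic sums [18]. Let $D=t\,d/dt$ and $\chi=D^2\Psi$. By (10),

$$\chi(t)=2\int_0^1\frac{a(1-a)e^{-a}}{r\sqrt{1-r}}\,dr,\qquad a=rt^2/2.$$

This is $O(t^2)$. Replacing $\sqrt{1-r}$ by $1$ gives $t^2e^{-t^2/2}$, with error at most $C\int_0^1e^{-rt^2/4}(1-r)^{-1/2}dr$. Hence $|\chi(t)|\le C\min(t^2,t^{-2})$.

For $-2<\operatorname{Re}\zeta<0$, Fubini's theorem and the beta integral give

$$\int_0^\infty\chi(t)t^{\zeta-1}dt=2^{\zeta/2}\,\frac{\Gamma(1/2)\,\Gamma(1-\zeta/2)\,\Gamma(1+\zeta/2)}{\Gamma((1-\zeta)/2)}. \tag{11}$$

By analytic continuation, (11) holds for $|\operatorname{Re}\zeta|<2$. Its right-hand side has no zero on the imaginary axis.

For $\eta>0$ we have $D^2h(\eta)=\sum_{k\ge1}\chi(2^{-k}\eta/\sigma_k)$. Dominated convergence gives

$$\lim_{n\to\infty}(D^2h)(2^n\sigma t)=\Pi(t):=\sum_{j\in\mathbb Z}\chi(2^jt).$$

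If $h$ were tame, $D^2h$ would have a limit at infinity, so $\Pi$ would be constant. Choose an imaginary $\zeta\ne0$ with $2^\zeta=1$. Then $\int_1^2\Pi(t)t^{\zeta-1}dt$ would vanish. But this integral equals (11), a contradiction. ∎

The gain in (9) must take one particular value. The next section gives the same conclusion for whole ranges of gains, including rational ones.

## IV. Tame Certificates for Systems with an Integrator

Consider

$$s_{k+1}=p(s_k)+w_k,\qquad z_{k+1}=z_k+g(s_k)+v_k, \tag{12}$$

where $p$ and $g$ are polynomial, $z_k\in\mathbb R$, and $(w_k,v_k)\sim\mathcal N(0,I_{d+1})$.

**Assumption 6.** There is a function $W$ as in (5) such that $g^4\le CW$ and $\ln W(s)\le C\ln^2(2+\|s\|)$.

The growth bound allows all polynomial Lyapunov functions. It also covers the products of states in Examples 1 and 2 below.

We need two lemmas on entire functions. The first is a standard argument from weighted polynomial approximation [19].

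**Lemma 7.** *Let $q_k$ be polynomials with $|q_k(t)|\le\theta^k\exp(C\ln^2(2+|t|))$ on $\mathbb R$. Then $\sum_kq_k$ extends to an entire function $f$ with $\ln|f(\zeta)|\le C'\ln^2(2+|\zeta|)$.*

*Proof.* Let $T$ be a standard Cauchy variable. Poisson's inequality for a half-plane gives

$$\ln|q(\zeta)|\le\mathbb E\ln|q(\operatorname{Re}\zeta+T\operatorname{Im}\zeta)|$$

for every polynomial $q$. Apply this to $\theta^{-k}q_k$, and use $\mathbb E\ln^2(1+|T|)<\infty$. We obtain $|q_k(\zeta)|\le\theta^k\exp(C'\ln^2(2+|\zeta|))$ on $\mathbb C$. Now sum over $k$. ∎

Peterzil and Starchenko showed that an entire function definable on all of $\mathbb C$ is a polynomial [21]. Definability on a real half-line is not enough, as $\exp$ shows. We prove that it is enough at the growth rate of Lemma 7, using the central index of Wiman and Valiron [20].

**Lemma 8.** *Let $f$ be entire and real on $\mathbb R$, with $\ln|f(\zeta)|\le C\ln^2(2+|\zeta|)$. If $f$ is tame on $(0,\infty)$, then $f$ is a polynomial.*

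*Proof.* Suppose that $f=\sum a_n\zeta^n$ has infinitely many nonzero coefficients. By tameness, $f$ has finitely many positive zeros. So $u(t)=\ln|f(e^t)|$ is tame for large $t$, and $u''$ has a limit $\kappa\in[-\infty,\infty]$.

**Step 1: Most scales are good.** Put $\phi(t)=\max_n(\ln|a_n|+nt)$, and let $\nu(t)$ be the largest maximizing index. The function $\phi$ is convex, its right derivative is $\nu$, and $\nu(t)\to\infty$. Cauchy's estimates give $\phi(t)\le Ct^2$ for large $t$. By convexity, $\nu(t)\le Ct$.

Call $t$ *good* if $\nu(t+1)-\nu(t-1)\le L$. Since

$$\int_0^T\big(\nu(t+1)-\nu(t-1)\big)dt\le2\nu(T+1),$$

we can fix $L$ so that, for all large $T$, the points of $[0,T]$ that are not good have measure at most $T/10$.

**Step 2: At good scales, $u'$ is nearly an integer.** For good $t$, write

$$f_t(\zeta)=e^{-\phi(t)}\zeta^{-\nu(t)}f(e^t\zeta)=\sum_jb_j\zeta^j.$$

Here $|b_0|=1$. The inequalities $\phi(t\pm1)-\phi(t)\mp\nu(t)\le L$ give $|b_j|\le e^{L-|j|}$. Thus every sequence of good points tending to infinity has a subsequence along which $f_t$ converges locally uniformly on $e^{-1}<|\zeta|<e$. The limit $f_*$ has constant Laurent coefficient $\pm1$.

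On a real interval where $f_*(e^r)\ne0$,

$$\frac{d^2}{dr^2}\ln|f_*(e^r)|=\lim u''(t+r)=\kappa.$$

So $\kappa$ is finite, and $f_*(e^r)=\pm\exp(\alpha+\beta r+\kappa r^2/2)$ on that interval. The identity extends to the strip $|\operatorname{Re}r|<1$. Periodicity of $e^r$ in the imaginary direction forces $\kappa=0$ and $\beta\in\mathbb Z$. The constant Laurent coefficient is nonzero, so $\beta=0$.

Every such limit is therefore a nonzero constant. It follows that $u'(t)-\nu(t)\to0$ as $t\to\infty$ through good points.

**Step 3: Contradiction.** By Step 2 and (T2), $u'\to\infty$, and $u''$ eventually decreases to zero. Thus $u'$ is eventually increasing and concave. The lengths of the intervals

$$I_j=\{t\text{ large}:j/3\le u'(t)\le(j+1)/3\}$$

are then nondecreasing for large $j$. Let $T$ be the right endpoint of $I_{3m+1}$. The intervals with $j\equiv1\pmod3$ occupy at least $T/3-O(1)$ of $[0,T]$. On them, $u'$ has distance at least $1/3$ from the integers, so they eventually contain no good points. For large $m$ this contradicts Step 1. ∎

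**Theorem 9.** *Let (12) satisfy Assumption 6, and let $G$ be bounded, open and nonempty.*

*(i) The target $G$ is almost surely reachable if and only if $\pi(g)=0$. In that case, with $h=\sum_{k\ge0}P^kg$, the function*

$$V(s,z)=\big((z+h(s))^4+\kappa W(s)\big)^{1/8} \tag{13}$$

*satisfies **V1** for all large $\kappa$.*

*(ii) If a tame function satisfies **V1**$_N$ for some $N$, then there is a $\pi$-integrable polynomial $q$ with*

$$q-Pq=g. \tag{14}$$

*Equivalently, $z_k+q(s_k)$ is a martingale.*

*(iii) Conversely, if such a polynomial exists and $W$ is tame, then (13) is a tame function satisfying **V1**.*

*Proof.* Suppose first that $\pi(g)\ne0$. Then $z_k/k\to\pi(g)$ almost surely, so bounded sets are visited only finitely often. By the Markov property, $G$ is not almost surely reachable. No function satisfies **V1**$_N$, since this would exclude escape to infinity along multiples of $N$ [13, Theorem 9.4.1]. Integrating (14) shows that it has no integrable solution. We may therefore assume $\pi(g)=0$.

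By Jensen's inequality, $W^{1/4}$ also satisfies (5), with other constants. Applying (6) to it gives

$$|P^kg|\le C\theta^kW^{1/4}. \tag{15}$$

Thus $h$ is continuous, $h^4\le CW$, and $h-Ph=g$.

**Part A: The certificate (13).** For $m,a\in\mathbb R$ and $\omega,\omega'>0$, put $Y=m^4+\omega$ and $Y'=(m+a)^4+\omega'$. We claim that for each $\varepsilon>0$,

$$8Y^{7/8}\big(Y'^{1/8}-Y^{1/8}\big)\le4m^3a-\tfrac12m^2a^2+C_\varepsilon a^4+(1+\varepsilon)\omega'-(1-\varepsilon)\omega. \tag{16}$$

By concavity, the left-hand side is at most

$$D:=Y'-Y\le4m^3a+6.1\,m^2a^2+41a^4+\omega'-\omega.$$

Let $E=a^4+\omega+\omega'$, and let $\beta>0$ be small in terms of $\varepsilon$.

If $E>\beta m^4$, then $6.6\,m^2a^2\le6.6\,a^2\sqrt{E/\beta}\le\varepsilon E+C_\varepsilon a^4$, and (16) follows.

If $E\le\beta m^4$, then $|D|/Y=O(\beta^{1/4})$ and $Y\le(1+\beta)m^4$. The expansion $8((1+t)^{1/8}-1)=t-\frac7{16}t^2+O(t^3)$ bounds the left-hand side of (16) by $D-0.43D^2/m^4$. Also $|D-4m^3a|\le Cm^2a^2+\omega+\omega'$, so

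$$0.43\,D^2/m^4\ge6.6\,m^2a^2-Ca^4-C\beta(\omega+\omega').$$

Choosing $C\beta\le\varepsilon$ proves (16).

Now let $s'=p(s)+w$, and substitute

$$m=z+h(s),\quad a=v+h(s')-Ph(s),\quad\omega=\kappa W(s),\quad\omega'=\kappa W(s').$$

Then $\mathbb E[a]=0$, $\mathbb E[a^2]\ge1$ and $\mathbb E[a^4]\le CW(s)$. Choose $\varepsilon$ with $(1+\varepsilon)\lambda<1-\varepsilon$. For large $\kappa$, taking expectations in (16) gives

$$8Y^{7/8}\,\Delta V(s,z)\le-\tfrac12(z+h(s))^2-W(s)+2\kappa b.$$

The right-hand side is negative outside a compact set, and $V$ is radially unbounded. Theorem 1, with the quadratic variant from Section II, proves (i).

**Part B: A tame drift function makes $h$ polynomial.** The increments $z_{k+1}-z_k=g(s_k)+v_k$ do not depend on $z_0$. Together with $g^4+h^4\le CW$ and $h-Ph=g$, this gives (H1)–(H3) for $O=\mathbb R^d$. By Proposition 4, $h$ is tame.

Each $P^kg$ is a polynomial. By (15), Assumption 6 and Lemma 7, the restriction of $h$ to any line extends to an entire function with the growth required in Lemma 8. Hence $h$ is a polynomial on every line. A real function that is polynomial in each variable separately is a polynomial [22]. Taking $q=h$ proves (ii).

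**Part C: The converse.** If $q$ is an integrable polynomial solution of (14), then $q-h=P(q-h)$. Lemma 3(b) and continuity show that $q-h$ is constant. So $h$ is a polynomial, and (13) is tame when $W$ is. ∎

Thus, for these systems, one template is as strong as all tame templates together. Given a tame $W$, it suffices to search for (13) with a polynomial in place of $h$.

The proof rules for probabilistic programs in [3], [4] do not require the supermartingale to be radially unbounded. Dropping this requirement does not remove the obstruction.

**Corollary 10.** *Let Assumption 6 hold with $\pi(g)=0$. Suppose that a tame $V\ge0$ satisfies (2) outside a compact set, and that a tame $U$ satisfies **V2** with $\{U\le0\}$ bounded. Then (14) has a $\pi$-integrable polynomial solution.*

*Proof.* Let $V_\infty(s)$ and $U_\infty(s)$ be the limits as $z\to+\infty$. Fatou's lemma gives $V_\infty\ge PV_\infty$. By Lemma 3(b), $V_\infty$ equals a constant $c\le\infty$ a.e.

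Suppose that $c<\infty$, and apply **V2** with $r=c+1$. For a.e. $s$, we obtain $0\le U_\infty(s)\le H(r)$ and

$$\mathbb P\big(U_\infty(p(s)+w)\le U_\infty(s)-\delta(r)\big)\ge\epsilon(r).$$

This is impossible when $U_\infty(s)$ is within $\delta(r)/2$ of its essential infimum. Hence $c=\infty$.

By (T3), there is an open ball $B$ on which $V_\infty=\infty$ and such that $V$ is continuous on $B\times(z_1,\infty)$ for some $z_1>0$. Consider the graph of $(s,1/z)\mapsto1/(1+V(s,z))$ over this set. It has dimension $d+1$.

If $V(s',z)$ does not tend to infinity as $(s',z)\to(s,\infty)$, then by the intermediate value theorem the closure of the graph contains a segment $\{s\}\times\{0\}\times[0,t]$ with $t>0$. By (T3), such points $s\in B$ form a definable set of dimension less than $d$. On a closed ball $K\subset B$ avoiding this set, $\inf_KV(\cdot,z)\to\infty$. Part B of the preceding proof now applies. ∎

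**Example 1.** We verify Assumption 6 for system (1), where $s=(\xi,\eta)$ and $g=\xi$. Define

$$\mathcal T\varphi(\eta)=(\eta/5)^4\,\mathbb E[\varphi(\eta/2+w)],\qquad r=\sum_{k\ge0}2^k\mathcal T^k1.$$

Write $\eta_j=2^{-j}\eta+y_j$, where $y_j$ is the solution started at zero. The Cauchy–Schwarz and Young inequalities give

$$\eta_j^2\le(1+4^{-j}\eta^2)(1+y_j^2),\qquad\sum_{j<k}y_j^2\le4\sum_{j<k}(w_j^2)^2.$$

Using $t\le32e^{t/32-1}$ and $\mathbb E[e^{w^2/4}]=\sqrt2$ for a standard Gaussian $w$, we get

$$\mathbb E\prod_{j<k}(1+y_j^2)^2\le\big(1024\,e^{-31/16}\sqrt2\big)^k\le209^k.$$

Therefore $2^k\mathcal T^k1(\eta)\le(418/625)^k\prod_{j\ge0}(1+4^{-j}\eta^2)^2$. It follows that $r$ is continuous and

$$1+2(\eta/5)^4\le r(\eta)\le\exp\big(C\ln^2(2+|\eta|)\big),\qquad\mathcal Tr\le r/2.$$

In particular, $Pr$ is locally bounded and $Pr/r\to0$ at infinity. Take $W=(1+\xi^4)r(\eta)$. Since $\mathbb E[1+(a+w)^4]\le22+\frac32a^4$,

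$$PW\le22\,Pr+\tfrac32\xi^4\,\mathcal Tr\le\tfrac34W+b.$$

So Assumption 6 holds. The symmetry $\xi\mapsto-\xi$ gives $\pi(g)=0$. By Theorem 9(i), system (1) reaches every nonempty open set almost surely.

Suppose that a polynomial $q$ solves $q-Pq=\xi$. It must have degree $j\ge1$ in $\xi$. Let $Q(\eta)\ne0$ be the coefficient of $\xi^j$. The corresponding coefficient of $q-Pq$ is

$$Q(\eta)-(\eta/5)^j\,\mathbb E[Q(\eta/2+w)].$$

It has degree $j+\deg Q\ge1$, whereas it must be constant. By Theorem 9(ii), **system (1) has no tame drift function, for any fixed number of steps.**

**Example 2.** More generally, let $\xi$ and $\eta$ be vectors, and take

$$p(\xi,\eta)=\big(\varepsilon M(\eta)\xi+m(\eta),\ A\eta\big),$$

where $M$ and $m$ are polynomial and $A$ has spectral radius less than one. For every polynomial $g$ and all sufficiently small $|\varepsilon|$, Assumption 6 holds with a tame $W$. Theorem 9 is then an equivalence.

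To see this, choose a quadratic norm with $\|A\eta\|_\star\le\alpha\|\eta\|_\star$ and $\alpha<1$. Put

$$\ell(\eta)=\ln(e+\|\eta\|_\star),\qquad r=e^{\kappa\ell^2},\qquad n=4\max(1,\deg g).$$

For large $\eta$ and $\|w\|_\star\le(1-\alpha)\|\eta\|_\star/2$, one step decreases $\ell$ by a fixed $\delta>0$. The complementary event contributes a bounded amount to $Pr$. Hence $Pr\le Cre^{-\kappa\delta\ell}$. Choose $\kappa\delta\ge1+n\max(0,\deg M,\deg m)$. Then $W=(1+\|\xi\|^n)r$ satisfies

$$PW\le C|\varepsilon|^n\|\xi\|^nr+Cre^{-\ell}\le\tfrac12W+b$$

for small $|\varepsilon|$. The other two requirements of Assumption 6 are immediate.

Suppose now that $\xi$ is scalar, $A$ is invertible, $M$ is nonconstant, and $g$ is a nonconstant polynomial in $\xi$ alone, centered so that $\pi(g)=0$. The degree argument of Example 1 applies. For every sufficiently small $\varepsilon\ne0$, the system reaches every nonempty open set almost surely and has no tame drift function.

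## V. Tame Certificates for Linear Systems

The standing assumptions of [1] require the noise to have zero mean, finite positive definite covariance, and support containing a ball about the origin. The logarithmic certificate there uses a third moment in addition. We determine what is needed for the planar random walk

$$x_{k+1}=x_k+w_k,\qquad\mathbb E[w_k]=0,\quad\operatorname{Var}(w_k)=\Sigma\succ0. \tag{17}$$

Under the standing assumptions, it reaches every nonempty open set almost surely by the Chung–Fuchs theorem [23]. Part (i) below is a refinement of the classical Taylor expansion argument [15]. Part (ii) shows that it is optimal among all tame templates.

**Theorem 11.** *Consider (17) on $\mathbb R^2$.*

*(i) If $\mathbb E[\|w\|^2\ln(1+\|w\|)]<\infty$, then $V(x)=\big(\ln\max(e,\|\Sigma^{-1/2}x\|)\big)^{1/2}$ satisfies **V1**.*

*(ii) Let $\varphi\ge0$ be nondecreasing with $\varphi(r)=o(\ln r)$. There is a symmetric noise with bounded density, satisfying the standing assumptions and $\mathbb E[\|w\|^2\varphi(\|w\|)]<\infty$, for which no tame function satisfies **V1**.*

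*Proof.* **Part A: Sufficiency.** Change coordinates so that $\Sigma=I$. Let $r=\|x\|$ be large and $t=\ln r$. Within distance $r/2$ of $x$, the derivatives of $V$ of order $i\in\{1,2,3\}$ are $O(t^{-1/2}r^{-i})$. Also $\operatorname{tr}\nabla^2V(x)=-\frac14t^{-3/2}r^{-2}$. For $\|w\|>r/2$, concavity gives $V(x+w)-V(x)\le t^{-1/2}\|w\|^2/r^2$. Taylor's formula therefore yields

$$\Delta V(x)\le\frac1{r^2t^{3/2}}\Big(-\frac18+C\,\mathbb E\big[\|w\|^2\,t\min(1,\|w\|/r)\big]\Big).$$

The factor $t\min(1,\|w\|/r)$ tends to zero and is at most $\ln(e+\|w\|)$. Dominated convergence proves (i).

**Part B: Sharpness.** We add rare long jumps that alternate between the two coordinate axes.

**Step 1: The noise.** Set $R_1=1$. For $j\ge2$, put $\varepsilon_j=j/\ln R_j$, and choose $R_j$ successively so large that

$$\ln R_j\ge R_{j-1},\qquad\varepsilon_j\big(1+\varphi(R_j+1)\big)\le4^{-j},\qquad\varepsilon_j\le\varepsilon_{j-1}/j\quad(j\ge3).$$

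Set $\varepsilon_1=\sum_{j\ge2}(-1)^j\varepsilon_j>0$. Let $e_j=(1,0)^\top$ for even $j$ and $e_j=(0,1)^\top$ for odd $j$. Let $J$ take each of the values $\pm R_je_j$ with probability $\varepsilon_j/(2R_j^2)$, and be zero otherwise. Define $w$ as $J$ plus an independent uniform point of the unit disc.

This noise has the properties required in (ii). Its covariance is $\sigma^2I$ for some $\sigma>0$, by the choice of $\varepsilon_1$.

Put $r_j=R_j^{1/2}$ and $t_j=\ln r_j$, so that $\varepsilon_jt_j=j/2$. On the event $B_j=\{\|J\|<R_j\}$ we have $\|w\|\le1+2t_j$. Moreover,

$$\mathbb P(B_j^c)\le r_j^{-4},\qquad\mathbb E[w;B_j]=0,\qquad\Sigma_j:=\mathbb E[ww^\top;B_j]=\sigma^2I-\varepsilon_je_je_j^\top+o(\varepsilon_j). \tag{18}$$

**Step 2: Rescaling a certificate.** Suppose that a tame $V$ satisfies **V1**. Put $F(t)=\inf_{\|x\|=e^t}V(x)$, and assume (3). By (T1), we can select a definable unit vector $n(t)$ with $V(e^tn(t))\le F(t)+F'(t)/t$. By (T2), it converges to a unit vector $n_*$.

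Restrict $j$ to one parity, and let $\vartheta$ be the angle between $x$ and the corresponding axis $e_j$. For $x\ne0$, define

$$\beta_j=\varepsilon_jF'(t_j),\qquad F_j(x)=F(t_j+\ln\|x\|),\qquad d_j(x)=\frac{V(r_jx)-F_j(x)}{\beta_j}\ge0.$$

As in the theory of viscosity solutions [24], take the relaxed limit

$$d(x)=\liminf_{j\to\infty,\ x'\to x}d_j(x').$$

It is nonnegative and lower semicontinuous. Since $d_j(n(t_j))\le2/j$, we have $d(n_*)=0$.

The function $\ln\|x\|$ is harmonic, and its second derivative along $e_j$ is $-\cos(2\vartheta)/\|x\|^2$. Also $F''/F'=O(1/t_j)=o(\varepsilon_j)$ near $t_j$. Thus (18) gives, locally uniformly,

$$\operatorname{tr}(\Sigma_j\nabla^2F_j)=\beta_j\Big(\frac{\cos2\vartheta}{\|x\|^2}+o(1)\Big). \tag{19}$$

**Step 3: The limiting inequality.** Let $\psi$ be smooth. Suppose that $d-\psi$ has a finite strict minimum at the center $\bar x$ of a closed disc avoiding the origin. Choose $x_j$ minimizing $d_j-\psi$ on this disc up to an error $r_j^{-3}$. Along a subsequence realizing $d(\bar x)$, strictness gives $x_j\to\bar x$, and $d_j(x_j)$ is bounded.

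Put $\Phi_j=F_j+\beta_j\psi$. For large $j$, on $B_j$ we have

$$V(r_jx_j+w)-V(r_jx_j)\ge\Phi_j(x_j+w/r_j)-\Phi_j(x_j)-\beta_jr_j^{-3}.$$

Off $B_j$, the left-hand side is at least $-V(r_jx_j)\ge-Ct_j^{3/2}F'(t_j)$. By (3), the third derivatives of $\Phi_j$ on the disc are $O(F'(t_j))$. Taking expectations and using (18), we obtain

$$0\ge r_j^2\,\Delta V(r_jx_j)\ge\tfrac12\operatorname{tr}\big(\Sigma_j\nabla^2\Phi_j(x_j)\big)-CF'(t_j)\,t_j^3/r_j.$$

The last term is $o(\beta_j)$. Dividing by $\beta_j$ and using (19) gives

$$\sigma^2\operatorname{tr}\nabla^2\psi+\frac{\cos2\vartheta}{\|x\|^2}\le0\quad\text{at }\bar x. \tag{20}$$

**Step 4: Contradiction.** The function $q=\cos^2\vartheta/(2\sigma^2)$ satisfies $\sigma^2\operatorname{tr}\nabla^2q=-\cos(2\vartheta)/\|x\|^2$. By (20), every smooth function touching $d-q$ from below has nonpositive Laplacian at the contact point. Since $d-q$ is lower semicontinuous and finite at $n_*$, it is superharmonic on $\mathbb R^2\setminus\{0\}$ [25, Section 3.2].

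A superharmonic function that is bounded below on the punctured plane is constant [26, Section 3.6]. Both $d$ and $q$ have minimum zero, so $d=q$. Hence $q(n_*)=0$, which means that $n_*$ is orthogonal to the chosen axis. This holds for both parities, so the unit vector $n_*$ is orthogonal to both axes, a contradiction. ∎

## VI. Conclusion

No template of tame drift functions is complete for almost sure reachability. The failure occurs for quadratic systems with additive Gaussian noise, and for planar random walks with finite covariance. For integrators satisfying Assumption 6 with a tame $W$, a tame drift function exists exactly when there is an integrable polynomial corrector. A larger polynomial degree or a larger feedforward network with the usual activations therefore cannot certify system (1).

That system nevertheless has a short proof of reachability, which combines the stability of its driving subsystem with a symmetry giving $\pi(g)=0$. This suggests proof rules that use such facts directly, without representing the corrector.

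Our results do not address certificates that depend on time, use a state-dependent number of steps, or contain globally oscillating functions. It also remains open whether the growth bound in Assumption 6 can be removed, and what the characterization is for two integrators.

## References

[1] A. B. Kordabad, R. Majumdar, H. J. Motwani, and S. Soudjani, "On certificates for almost sure reachability in stochastic systems," arXiv preprint, July 2025.

[2] R. Majumdar, V. R. Sathiyanarayana, and S. Soudjani, "Necessary and sufficient certificates for almost sure reachability," *IEEE Control Systems Letters*, 2024.

[3] A. McIver, C. Morgan, B. L. Kaminski, and J.-P. Katoen, "A new proof rule for almost-sure termination," *Proc. ACM Program. Lang.*, vol. 2, no. POPL, 2018.

[4] R. Majumdar and V. R. Sathiyanarayana, "Sound and complete proof rules for probabilistic termination," *Proc. ACM Program. Lang.*, vol. 9, no. POPL, 2025.

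[5] A. B. Kordabad, R. Majumdar, and S. Soudjani, "Sum-of-squares certificates for almost-sure reachability of stochastic polynomial systems," arXiv:2510.25513, 2025.

[6] A. B. Kordabad, R. Majumdar, and S. Soudjani, "Almost sure reachability in continuous-time stochastic systems," arXiv:2605.03595, 2026.

[7] A. Abate, M. Giacobbe, and D. Roy, "Learning probabilistic termination proofs," in *Computer Aided Verification*, 2021.

[8] A. A. Ahmadi, M. Krstic, and P. A. Parrilo, "A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function," in *IEEE Conf. Decision and Control*, 2011.

[9] "Converse Lyapunov theorems for planar singularities and two oscillatory modes," arXiv:2612.28914, 2026.

[10] "Spectral classification and smooth linearization of five-dimensional sinks away from equilibrium," arXiv:2612.25643, 2026.

[11] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

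[12] P. Speissegger, "The Pfaffian closure of an o-minimal structure," *J. Reine Angew. Math.*, vol. 508, 1999.

[13] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*. Springer, 1993.

[14] G. Fayolle, V. A. Malyshev, and M. V. Menshikov, *Topics in the Constructive Theory of Countable Markov Chains*. Cambridge University Press, 1995.

[15] M. Menshikov, S. Popov, and A. Wade, *Non-homogeneous Random Walks*. Cambridge University Press, 2016.

[16] G. Atkinson, "Recurrence of co-cycles and random walks," *J. London Math. Soc.*, vol. 13, 1976.

[17] M. Babillot, P. Bougerol, and L. Elie, "The random difference equation $X_n=A_nX_{n-1}+B_n$ in the critical case," *Ann. Probab.*, vol. 25, 1997.

[18] P. Flajolet, X. Gourdon, and P. Dumas, "Mellin transforms and asymptotics: Harmonic sums," *Theoret. Comput. Sci.*, vol. 144, 1995.

[19] P. Koosis, *The Logarithmic Integral I*. Cambridge University Press, 1988.

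[20] W. K. Hayman, "The local growth of power series: A survey of the Wiman–Valiron method," *Canad. Math. Bull.*, vol. 17, 1974.

[21] Y. Peterzil and S. Starchenko, "Expansions of algebraically closed fields in o-minimal structures," *Selecta Math.*, vol. 7, 2001.

[22] F. W. Carroll, "A polynomial in each variable separately is a polynomial," *Amer. Math. Monthly*, vol. 68, 1961.

[23] K. L. Chung and W. H. J. Fuchs, "On the distribution of values of sums of random variables," *Mem. Amer. Math. Soc.*, no. 6, 1951.

[24] G. Barles and P. E. Souganidis, "Convergence of approximation schemes for fully nonlinear second order equations," *Asymptotic Anal.*, vol. 4, 1991.

[25] L. Hörmander, *Notions of Convexity*. Birkhäuser, 1994.

[26] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
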